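# Choosing the Matrix to Repair—Locally Minimax Correlation Estimates from Incomplete Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

When data are missing, to which matrix should a nearest correlation matrix algorithm be applied? We consider $T$ independent zero-mean Gaussian observations of $n$ variables. The sets of observed variables are independent and identically distributed, do not depend on the values, and are increasing functions of independent random variables. Given bounds on the spectrum with ratio $\kappa$, we compute in polynomial time one estimate whose expected error is within an absolute constant of the local minimax risk *in every norm*. This holds near every covariance or correlation matrix that is $\epsilon$-regular, provided that $T\ge c\,n\epsilon^{-2}\log^5(nT\kappa)$. Regularity means that an incomplete observation retains at least a fraction $\epsilon$ of the Fisher information for the mean in every direction. When the variances are known, the nearest correlation matrix to the estimate, in any chosen norm, is optimal in that norm in the same sense. We also give a $3\times3$ example in which a number of observations polylogarithmic in $\kappa$ suffices for our estimate, while every method based on pairwise sample moments still fails with order $\kappa^2$ observations.

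**Key words.** correlation matrix, missing data, nearness problem, weighted Frobenius norm, local minimax risk, Fisher information, Harris inequality

**AMS subject classifications.** 62H12, 62C20, 65F30

## 1 Introduction

Higham [10] studied the nearest correlation matrix problem because of a difficulty in finance. Stock returns are incomplete, each correlation is computed from the days on which both stocks are available, and the resulting matrix can be indefinite. He showed how to repair it in a weighted Frobenius norm

$$\|H\|_W=\|W^{1/2}HW^{1/2}\|_F,$$

and he also considered elementwise weights. Faster algorithms followed; see [15] and the survey [14].

The purpose of the repair is to get close to the true correlation matrix. We ask how close it is possible to get, and which matrix must be repaired to get there. Under the assumptions below, one matrix serves for all norms.

On day $t=1\colon T$ the returns of $n$ stocks form a vector $x_t\sim N(0,\Sigma)$, where $n,T\ge2$. We see a set $S_t\subseteq\{1,\dots,n\}$ and the entries of $x_t$ indexed by it. All the $x_t$ and $S_t$ are independent, and the $S_t$ are copies of a random set $S$ whose law is unknown. We assume throughout that $p=\min_i\Pr(i\in S)>0$ and that

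$$S=S(\omega_1,\dots,\omega_N)\text{ is nondecreasing in each of the independent real variables }\omega_j. \tag{1.1}$$

This allows stocks that are missing independently at different rates, groups of stocks that vanish together when an exchange closes, nested sets such as arise from histories of unequal length, and intersections of independent mechanisms of these kinds.

We treat two models together. In the *covariance model*, $\mathcal A=\mathcal L$ is the space of symmetric matrices. In the *correlation model* the variances are known and scaled to 1, and $\mathcal A$ and $\mathcal L$ comprise the symmetric matrices with unit and zero diagonal, respectively. In both cases $\Sigma\in\mathcal A$.

Inequalities between symmetric matrices refer to the positive semidefinite ordering. For $V>0$, let $P_S(V)$ be the inverse of the principal submatrix $V_S$, padded with zeros to order $n$. Define

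$$Q(V)=\mathbb E\,P_S(V),\qquad M(V)=Q(V)^{-1},\qquad |H|_V^2=\mathbb E\,\|H\|_{P_S(V)}^2 .$$

One day's Fisher information is $Q(V)$ for a mean vector and $\frac12|H|_V^2$ for a change $H$ in the covariance. We call $V$ *$\epsilon$-regular* if

$$Q(V)\ge\epsilon V^{-1}.$$

Let $Z_V$ be a standard Gaussian vector of the Euclidean space $(\mathcal L,|\cdot|_V)$. For a seminorm $\|\cdot\|$ on the symmetric matrices put

$$w(V)=\mathbb E\|Z_V\|.$$

The letters $c,c_0,c_1,\dots$ denote positive absolute constants, and $c$ may change from line to line.

**Theorem 1.1** *Assume* (1.1). *Let $0<\lambda\le\mu$, $0<\epsilon\le1$, $\kappa=\mu/\lambda$ and $\ell=\log(nT\kappa)$, and suppose that*

$$T\ge c_0\,n\ell^5/\epsilon^2. \tag{1.2}$$

*From the data and $\lambda,\mu,\epsilon$, Algorithm* 3.2 *computes a matrix $\widehat A\in\mathcal A$ in a number of arithmetic operations polynomial in $n$ and $T$. The following hold for every $\epsilon$-regular $V\ge\lambda I$ and every seminorm.*

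(a) *If $\Sigma\le2V$ and $\Sigma\le\mu I$ then*
$$\mathbb E\|\widehat A-\Sigma\|\le c_1\,w(V)/\sqrt T .$$

(b) *If $V\in\mathcal A$ then for every estimator $X$, even one that depends on $V$ and on the seminorm,*
$$\sup_\Sigma\ \mathbb E\|X-\Sigma\|\ge c_2\,w(V)/\sqrt T ,$$
*where the supremum is over $\Sigma\in\mathcal A$ with $\pm(\Sigma-V)\le8\sqrt{n/T}\,M(V)$. All these $\Sigma$ lie between $V/2$ and $3V/2$.*

**Corollary 1.2** *In the correlation model, assume* (1.1) *and* (1.2) *with $\mu=n$. Fix a norm, and let $X$ be a nearest correlation matrix to $\widehat A$ in that norm. For every $\epsilon$-regular correlation matrix $C\ge\lambda I$, the largest expected error of $X$ over the correlation matrices $\Sigma\le2C$ is within an absolute constant of the smallest achievable by any estimator.*

**Proof.** We have $\|X-\Sigma\|\le2\|\widehat A-\Sigma\|$. Apply the theorem with $V=C$. ∎

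The same $\widehat A$ therefore serves for both of Higham's families of norms, for the spectral and maximum norms, and for the variance of each portfolio. There are about $n^2/2$ unknowns, yet for fixed $\epsilon$ the number of days required is nearly linear in $n$.

Regularity does not require good conditioning. For example, factor models with well spread loadings are regular however small their specific variances are, if stocks are missing independently at moderate rates (Theorem 4.1). Moreover, for $\epsilon\le p/2$ every positive definite matrix has a nearby regular majorant. This gives a local optimality statement in the covariance model that does not assume regularity (Corollary 3.4).

For fixed $n$ and $T\to\infty$, the efficiency of maximum likelihood is classical. It is usually computed by EM [5] or by scoring [2], [9], although the likelihood can have several local maxima [13]. In high dimensions, Lounici [12], Cai and Zhang [4] and Abdalla [1] obtain worst-case rates for absolute error over classes of matrices. Yu and Ma [19] obtain minimax Frobenius rates for a projected cosine similarity matrix. Relative error is studied for value-dependent missingness in [3] and [18]; the sample bound in [3] is of order $n^2\kappa^2$. These results concern particular norms. Theorem 1.1 determines the risk near an individual matrix, for the given law of $S$, in all norms.

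Several ingredients are borrowed. Our weighted fit is a scoring step [2], [9]. Shrinking an upper bound over $O(\log\kappa)$ rounds is similar to the recursive preconditioning of Kamath, Li, Singhal and Ullman [11]. Lemma 2.1 is a matrix form of Harris's inequality [8], and Lemma 2.5 is a variant of the van Trees inequality [7].

In the next section we compare the Fisher norm with a single $W$-norm and prove the lower bound. Section 3 gives the algorithm, proves the upper bound, and gives conditions under which the Cramér–Rao constant is attained. Section 4 contains two examples, and Section 5 discusses the limitations of the results.

## 2 Theory

We write $\langle H,G\rangle=\operatorname{trace}(HG)$. The formula

$$v^TP_S(V)v=\max\{\,2y^Tv-y^TVy : y_i=0\text{ for }i\notin S\,\} \tag{2.1}$$

shows that $P_S(V)$ increases with $S$, decreases with $V$, and lies between $0$ and $V^{-1}$. Also $P_S(V)VP_S(V)=P_S(V)$. The map $M$ is increasing, $M(aV)=aM(V)$, and $M(I)\le I/p$. If some $V$ is $\epsilon$-regular then $p\ge\epsilon$, because $Q(V)_{ii}\le\Pr(i\in S)(V^{-1})_{ii}$.

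The quantity $\|H\|_W^2=\operatorname{trace}(WHWH)$ increases with $W\ge0$. By Jensen's inequality, the expected seminorm of a centred Gaussian vector increases with its covariance. Hence

$$U\le aV\quad\Longrightarrow\quad |H|_V\le a|H|_U\ \text{ and }\ w(U)\le a\,w(V). \tag{2.2}$$

Retaining only the component of $Z_V$ along $H$ gives, in the same way,

$$\|H\|\le2\,w(V)\,|H|_V,\qquad H\in\mathcal L. \tag{2.3}$$

The squared Fisher norm is an average of up to $2^n$ squared $W$-norms. Our only use of (1.1) is to bound it below by one of the same form.

**Lemma 2.1** *For all $V>0$ and symmetric $H$, $\ |H|_V\ge\|H\|_{Q(V)}$.*

**Proof.** The symmetric bilinear form $b(F,G)=\operatorname{trace}(FHGH)$ satisfies $b(D,D)\ge0$ whenever $D\ge0$ or $D\le0$. Let $F_j=\mathbb E(P_S(V)\mid\omega_1,\dots,\omega_j)$. By (1.1) and (2.1), $F_j$ is nondecreasing in $\omega_j$. Form $F_j'$ by replacing $\omega_j$ with an independent copy. Then $F_j-F_j'$ is positive or negative semidefinite, so

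$$\mathbb E\,b(F_j,F_j)-\mathbb E\,b(F_{j-1},F_{j-1})=\tfrac12\mathbb E\,b(F_j-F_j',F_j-F_j')\ge0 .$$

Sum over $j$, noting that $F_0=Q(V)$ and $F_N=P_S(V)$. ∎

In particular, if $U$ is $(1/L)$-regular then

$$L^{-1}\|H\|_{U^{-1}}\le\|H\|_{Q(U)}\le|H|_U\le\|H\|_{U^{-1}}. \tag{2.4}$$

**Corollary 2.2** *For every $V>0$,*
$$\mathbb E\|Q(V)^{1/2}Z_VQ(V)^{1/2}\|_2\le2\sqrt n .$$
*If $V$ is $\gamma$-regular then, in every seminorm, $w_0(V)\le w(V)\le w_0(V)/\gamma$, where $w_0$ is the value of $w$ for complete data.*

**Proof.** By Lemma 2.1, the covariance of $Q(V)^{1/2}Z_VQ(V)^{1/2}$ is at most the identity in the Frobenius inner product. The identity is the covariance of $(Y+Y^T)/2$, where $Y$ has independent standard normal entries, and $\mathbb E\|Y\|_2\le2\sqrt n$. The second assertion follows from (2.4). ∎

Next we construct regular majorants.

**Lemma 2.3** *If $\Sigma>0$ and $\epsilon\le p/2$, there is an $\epsilon$-regular $V\le2\|\Sigma\|_2I$ such that*
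$$V=\Sigma+\epsilon M(V). \tag{2.5}$$
*It satisfies $\mathbb E\operatorname{trace}\big(V_S^{-1}(V-\Sigma)_S\big)=\epsilon n$.*

**Proof.** The map $V\mapsto\Sigma+\epsilon M(V)$ is continuous and increasing, and it sends $2\|\Sigma\|_2I$ to a matrix that is no larger. Its iterates from this point decrease and are bounded below by $\Sigma$, so they converge to a solution of (2.5). Since $V\ge\epsilon M(V)$, the solution is $\epsilon$-regular. The expected trace equals $\operatorname{trace}(Q(V)\,\epsilon M(V))=\epsilon n$. ∎

Thus the relative excess of $V$ over $\Sigma$, averaged over the directions seen on a random day, is at most $\epsilon/p$.

We will need two published results. The first is the matrix Chernoff inequality [17]. Suppose that independent positive semidefinite operators on a $d$-dimensional space have norm at most $b$, and that their sum $Y$ satisfies $\nu_-I\le\mathbb EY\le\nu_+I$. Then, for $0<\theta\le1$,

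$$\Pr\{\lambda_{\min}(Y)\le(1-\theta)\nu_-\}\le d\,e^{-\theta^2\nu_-/(2b)},\qquad \Pr\{\lambda_{\max}(Y)\ge(1+\theta)\nu_+\}\le d\,e^{-\theta^2\nu_+/(3b)}. \tag{2.6}$$

Call a real random variable $\xi$ *$a$-subgaussian* if $\Pr(|\xi|>s)\le2e^{-s^2/a^2}$ for all $s>0$. Call a random vector in a Euclidean space $a$-subgaussian if its component along every unit vector is. The second result is Talagrand's comparison theorem [16, Sec. 2.4], applied to the dual ball of a seminorm. It states that such a vector satisfies

$$\mathbb E\|\xi\|\le c\,a\,\mathbb E\|Z\|, \tag{2.7}$$

where $Z$ is the standard Gaussian vector of the space.

For a fixed $U>0$ and a batch of $m\le T$ days, write $P_t=P_{S_t}(U)$ and

$$\widehat Q=\frac1m\sum_tP_t,\qquad F(H)=\frac1m\sum_t\|H\|_{P_t}^2,\qquad G=\frac1m\sum_tP_t(x_tx_t^T-\Sigma)P_t .$$

If $U\ge\Sigma$ then $P_t\Sigma P_t\le P_t$. Conditionally on the sets $S_t$, we therefore have

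$$\mathbb E\langle H,G\rangle=0,\qquad \mathbb E\langle H,G\rangle^2=\frac2{m^2}\sum_t\|H\|^2_{P_t\Sigma P_t}\le\frac2mF(H). \tag{2.8}$$

The matrix $G$ is quadratic in the data, so its tails are only exponential. The next lemma shows that removing a single rare event makes it subgaussian in all directions.

**Lemma 2.4** *Let $U\ge\Sigma$ be $(1/L)$-regular, and let $m\ge c_3n\ell^2L^2$ with $c_3$ sufficiently large. There is a random symmetric matrix $\widetilde G$ such that $\langle H,\widetilde G\rangle$ is $c|H|_U/\sqrt m$-subgaussian for every $H$, conditionally on the sets $S_t$. With probability at least $1-e^{-4\ell}$ we have $\widetilde G=G$ and*

$$\pm(\widehat Q-Q(U))\le\theta Q(U),\qquad \big|F(H)-|H|_U^2\big|\le\theta|H|_U^2\quad\text{for all }H, \tag{2.9}$$

*where $\theta=cL\sqrt{\ell/m}\le\frac12$. When* (2.9) *fails, $\widetilde G=0$.*

**Proof.** We have $P_t\le U^{-1}\le LQ(U)$, and $\|H\|_{P_t}^2\le L^2|H|_U^2$ by (2.4). Apply (2.6) in dimensions $n$ and $n(n+1)/2$, in the latter case regarding quadratic forms as operators for the inner product of $|\cdot|_U$. This shows that (2.9) fails with probability at most $\frac12e^{-4\ell}$. From now on condition on sets $S_t$ for which it holds.

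Write $x_t=\Sigma^{1/2}g_t$, where $g=(g_t)$ is standard Gaussian, and put $z_t=P_tx_t$. The set

$$\Omega=\Big\{g:\ \frac1m\sum_tz_t^THP_tHz_t\le4|H|_U^2\ \text{ for all symmetric }H\Big\}$$

is closed and convex. The quadratic forms $H\mapsto z_t^THP_tHz_t$ are independent and nonnegative. Their expectations sum to at most $mF(H)\le2m|H|_U^2$, and

$$z_t^THP_tHz_t\le(z_t^TUz_t)\|H\|_{U^{-1}}^2\le\|g_t\|_2^2\,L^2|H|_U^2 .$$

Outside an event of probability $\frac14e^{-4\ell}$, every $\|g_t\|_2^2$ is at most $cn\ell$. Replace each form by zero when its $g_t$ violates this bound, and apply the second inequality in (2.6) with $b=cn\ell L^2$, $\nu_+=2m$ and relative deviation 1. We obtain $\Pr(g\notin\Omega)\le\frac12e^{-4\ell}$.

On $\Omega$, the gradient of $\langle H,G\rangle$ with respect to $g$ has squared length

$$\frac4{m^2}\sum_tz_t^THP_t\Sigma P_tHz_t\le\frac{16}m|H|_U^2 .$$

Let $\widetilde G$ be $G$ evaluated at the Euclidean projection of $g$ onto $\Omega$. The projection is nonexpansive and $\Omega$ is convex, so $\langle H,\widetilde G\rangle$ is Lipschitz in $g$ with constant $a=4|H|_U/\sqrt m$.

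By (2.8) and Chebyshev's inequality, $\Pr(|\langle H,G\rangle|>a)\le\frac14$. Since $\Pr(\widetilde G\ne G)<\frac14$, a median of $\langle H,\widetilde G\rangle$ lies in $[-a,a]$. Gaussian concentration about the median completes the proof. ∎

For the lower bound we need an information inequality that is valid in an arbitrary seminorm. Gradients and Laplacians below are taken in $(\mathcal L,|\cdot|_V)$.

**Lemma 2.5** *Let a parameter $\Delta\in\mathcal L$ and data $y$ have a joint density $f(\Delta,y)$ that is Lipschitz and compactly supported in $\Delta$ for each $y$. If $\iint\|\nabla_\Delta f\|\le J$, where $0<J<\infty$, then every estimator $X(y)$ satisfies*
$$\mathbb E\|X(y)-\Delta\|\ge\frac{w(V)^2}{8J}.$$

**Proof.** Write $w=w(V)$, which we may assume is positive. For symmetric $H$ and $s>0$ let $\psi_s(H)=\mathbb E\|H+sZ_V\|$. This function is smooth along $\mathcal L$, and its derivative in a direction $D\in\mathcal L$ has modulus at most $\|D\|$.

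It also satisfies the heat equation $\partial_s\psi_s=s\operatorname{div}\nabla\psi_s$, and it is convex in $s$. Hence

$$s^2\operatorname{div}\nabla\psi_s(H)=s\,\partial_s\psi_s(H)\ge\psi_s(H)-\|H\|\ge sw-2\|H\| .$$

Set $H=\Delta-X(y)$, multiply by $f$, and integrate. After integration by parts in $\Delta$, the left side is at most $s^2J$. Thus $2\,\mathbb E\|X(y)-\Delta\|\ge sw-s^2J$. Take $s=w/(2J)$. ∎

**Proof of Theorem 1.1(b).** Write $w=w(V)$ and assume $w>0$. Put

$$\nu(\Delta)=\|Q(V)^{1/2}\Delta Q(V)^{1/2}\|_2,\qquad \rho=4\sqrt{n/T},\qquad \chi=\min\{1,\max\{0,2-\nu/\rho\}\}.$$

By Lemma 2.1, $\nu(\Delta)\le|\Delta|_V$, so $\chi$ is $(1/\rho)$-Lipschitz. Let $\phi$ be the density of $Z_V/\sqrt T$. Corollary 2.2 and Markov's inequality give $\int\chi\phi\ge\frac12$. Give $\Delta$ the density $\pi=\chi\phi/\!\int\chi\phi$. By (2.3),

$$\int\|\nabla\pi\|\le2\big(\sqrt T\,w+2w/\rho\big)\le3\sqrt T\,w .$$

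Draw the data with $\Sigma=V+\Delta$. On the support of $\pi$ we have $\pm\Delta\le2\rho M(V)\le V/2$, by (1.2) and the regularity of $V$. Consequently $\Sigma$ is $(\epsilon/3)$-regular and $|H|_\Sigma\le2|H|_V$.

Let $\xi\in\mathcal L$ be the gradient of the log likelihood at $\Sigma$. Its inner product with $H\in\mathcal L$ is $\frac T2\langle H,G\rangle$, where $G$ is formed with $U=\Sigma$ and $m=T$. By Lemma 2.4, $\xi$ agrees with a $c\sqrt T$-subgaussian vector outside an event of probability $e^{-4\ell}$. By (2.8), $\mathbb E|\xi|_V^2\le2Tn^2$. Using (2.7) for the subgaussian vector, and (2.3) with the Cauchy–Schwarz inequality on the exceptional event, we find

$$\mathbb E\|\xi\|\le c\sqrt T\,w+2w\sqrt{2Tn^2}\,e^{-2\ell}\le c\sqrt T\,w .$$

Lemma 2.5 therefore applies to $X-V$ with $J=c\sqrt T\,w$. It bounds the average risk under $\pi$, and hence the largest risk, below by $c_2w/\sqrt T$. ∎

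## 3 Computation

### 3.1 Weighted Fits

Given $U>0$ and a batch of days, define

$$\operatorname{fit}(U)=\operatorname*{argmin}_{X\in\mathcal A}\ \sum_t\|X-x_tx_t^T\|_{P_{S_t}(U)}^2 . \tag{3.1}$$

This is a linear least squares problem, and it involves only observed entries. Its error $\Delta=\operatorname{fit}(U)-\Sigma\in\mathcal L$ satisfies the normal equations

$$\frac1m\sum_t\operatorname{trace}(P_t\Delta P_tH)=\langle H,G\rangle\qquad\text{for all }H\in\mathcal L. \tag{3.2}$$

**Lemma 3.1** *Under the assumptions of Lemma* 2.4 *there is a random $\widetilde\Delta\in\mathcal L$ such that $\mathbb E\|\widetilde\Delta\|\le c\,w(U)/\sqrt m$ in every seminorm. With probability at least $1-e^{-3\ell}$,* (2.9) *holds, the fit is unique, $\Delta=\widetilde\Delta$, and*
$$\pm\Delta\le M(U)/L .$$

**Proof.** When (2.9) holds, the bilinear form on the left of (3.2) is represented on $(\mathcal L,|\cdot|_U)$ by an operator whose inverse has norm at most 2. This operator depends only on the sets $S_t$. Define $\widetilde\Delta$ by (3.2) with $\widetilde G$ in place of $G$, and put $\widetilde\Delta=0$ when (2.9) fails. Then $\widetilde\Delta$ is $c/\sqrt m$-subgaussian, and (2.7) gives the first assertion.

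Write $Q=Q(U)$. For a unit vector $v$, the functional $H\mapsto v^TQ^{1/2}HQ^{1/2}v$ has norm at most 1 on $(\mathcal L,|\cdot|_U)$, by Lemma 2.1. A union bound over a $\frac14$-net of the unit sphere with at most $9^n$ points gives

$$\|Q^{1/2}\widetilde\Delta Q^{1/2}\|_2\le c\sqrt{(n+\ell)/m}\le1/L$$

outside an event of probability $e^{-4\ell}$, provided that $c_3$ is large enough. Finally, $2e^{-4\ell}\le e^{-3\ell}$. ∎

### 3.2 Finding the Weights

Lemma 3.1 requires an upper bound $U$ for $\Sigma$ that is regular, and to obtain Theorem 1.1(a) we also need $U\le cV$. We start from $\mu I$ and shrink. Each fit is enlarged by a multiple of $\widehat Q^{-1}$, which has the shape of its error bound. A harmonic mean with the previous iterate then controls the regularity.

Set

$$R=1+\lceil\log_{3/2}\kappa\rceil,\qquad \eta=\epsilon/72,\qquad L=10R/\eta,\qquad m=\lceil c_3n\ell^2L^2\rceil .$$

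Since $R\le5\ell$, condition (1.2) with $c_0$ large enough gives $Rm\le T/2$.

**Algorithm 3.2** *Given the data and $\lambda,\mu,\epsilon$, this algorithm computes the estimate $\widehat A$ of Theorem* 1.1.

$U_0=\mu I$
for $k=0\colon R-1$
  Take the next $m$ days.
  $\widehat Q_k=m^{-1}\sum_tP_{S_t}(U_k)$
  $B_k=\operatorname{fit}(U_k)+4\eta\,\widehat Q_k^{-1}$
  $U_{k+1}=2(U_k^{-1}+B_k^{-1})^{-1}$
end
$B=B_{R-1}$
$\widehat A=\operatorname{fit}(B)$, using the remaining $T-Rm$ days.

If a fit is not unique, if some $\widehat Q_k$ or $B_k$ is not positive definite, or if $\|\widehat A\|_2>3\mu$, return instead $0$ in the covariance model and $I$ in the correlation model.

**Lemma 3.3** *Suppose that $\Sigma\le\mu I$ and $p\ge\epsilon$. With probability at least $1-Re^{-3\ell}$ the loop is completed, $B$ is $(1/L)$-regular, and*
$$\Sigma\le B\le\Sigma+\epsilon M(V) \tag{3.3}$$
*simultaneously for all $\epsilon$-regular $V\ge\lambda I$ with $\Sigma\le2V$.*

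**Proof.** Write $Q_k=Q(U_k)$ and $M_k=Q_k^{-1}$. We show by induction that

$$U_k\ge\Sigma,\qquad U_k^{-1}\le\frac{k+1}\eta\,Q_k . \tag{3.4}$$

This holds for $k=0$ because $p\ge\eta$. Suppose it holds for some $k\le R-1$. The next batch is independent of $U_k$, so Lemma 3.1 applies conditionally on the earlier days. Outside an event of probability $e^{-3\ell}$, the error of the fit lies between $\pm\eta M_k$, and $\frac12M_k\le\widehat Q_k^{-1}\le2M_k$. Therefore

$$\Sigma+\eta M_k\le B_k\le\Sigma+9\eta M_k . \tag{3.5}$$

The harmonic mean of two upper bounds for $\Sigma$ is again an upper bound, so $U_{k+1}\ge\Sigma$. Also $U_{k+1}\le2U_k$, whence $Q_{k+1}\ge Q_k/2$. Since $B_k^{-1}\le Q_k/\eta$,

$$U_{k+1}^{-1}=\tfrac12(U_k^{-1}+B_k^{-1})\le\frac{k+2}{2\eta}Q_k\le\frac{k+2}\eta Q_{k+1}.$$

This proves (3.4).

For $k=R-1$, (3.4) and (3.5) give $B\le10R\,U_k$. Hence $M(B)\le10R\,M_k\le LB$, so $B$ is $(1/L)$-regular.

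Now let $V$ be as in the statement, and suppose that $U_k\le aV$ with $a\ge8$. Then $M_k\le aM(V)\le(a/\epsilon)V$, and (3.5) gives

$$B_k\le(2+a/8)V\le\tfrac12aV,\qquad\text{so that}\qquad U_{k+1}\le\tfrac23aV .$$

Since $U_0\le\kappa V$, it follows that $U_k\le\max\{8,(2/3)^k\kappa\}V$. In particular $U_{R-1}\le8V$, and (3.5) yields $B\le\Sigma+72\eta M(V)$, which is (3.3). ∎

**Proof of Theorem 1.1(a).** The regularity of $V$ implies $p\ge\epsilon$, so Lemma 3.3 applies. It gives $B\le3V$. The matrix $\mu I$ is also $\epsilon$-regular, and (3.3) applied to it gives $B\le2\mu I$.

Apply Lemma 3.1 to the last batch, which has at least $T/2$ days. Outside an event of total probability $(R+1)e^{-3\ell}\le e^{-2\ell}$, the error of the final fit equals $\widetilde\Delta$ and lies between $\pm M(B)/L$, hence between $\pm2\mu I$. The fit is then returned unchanged. By (2.2), this case contributes at most

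$$c\,w(B)/\sqrt T\le3c\,w(V)/\sqrt T$$

to the expected error.

In all cases $\|\widehat A-\Sigma\|_2\le4\mu$, so

$$|\widehat A-\Sigma|_V\le4\sqrt n\,\kappa . \tag{3.6}$$

By (2.3), the exceptional event contributes at most $8\sqrt n\,\kappa\,e^{-2\ell}w(V)\le c\,w(V)/\sqrt T$.

The algorithm solves $R+1\le T$ linear systems in at most $n(n+1)/2$ unknowns, so its operation count is polynomial in $n$ and $T$. ∎

The systems need not be formed explicitly. When (2.9) holds, (2.4) shows that (3.2) has condition number at most $2L^2$ in the $W$-norm with $W=U^{-1}$. Conjugate gradients in that inner product therefore halve the error every $O(L)$ steps. A step costs $O(n^3)$ operations per day in the batch, and the required projection onto the diagonal constraint is given in [10, Thm. 3.1].

We can now dispense with regularity at the point of interest, at the price of using a one-sided neighbourhood.

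**Corollary 3.4** *In the covariance model, assume* (1.1), (1.2) *and $\epsilon\le p/2$. Let $\Sigma_0$ be any matrix with $\lambda I\le\Sigma_0\le\mu I/4$, and let $V$ be its majorant from Lemma* 2.3. *In every seminorm, the minimax risk over*
$$\{\Sigma:\ \Sigma_0\le\Sigma\le\Sigma_0+2\epsilon M(V)\}$$
*and the largest risk of $\widehat A$ over this set both lie between $c_2w(V)/\sqrt T$ and $c_1w(V)/\sqrt T$.*

**Proof.** The set is $\{\Sigma:\pm(\Sigma-V)\le\epsilon M(V)\}$. It contains the neighbourhood in Theorem 1.1(b), and its members satisfy $\Sigma\le2V\le\mu I$. ∎

### 3.3 Attaining the Cramér–Rao Bound

For a linear functional $\langle H,\Sigma\rangle$, the Cramér–Rao bound for unbiased estimation from $T$ days is $\frac2T\,\mathbb E\langle H,Z_\Sigma\rangle^2$. Algorithm 3.2 attains it asymptotically, and $T$ may be much smaller than the number of unknowns.

**Theorem 3.5** *Consider a sequence of problems satisfying* (1.1)*, in which all parameters may vary. Suppose that $\lambda I\le\Sigma\le\mu I$, that $\Sigma$ is $\gamma$-regular, and that $T\gamma^2/(n\ell^5)\to\infty$. Run Algorithm* 3.2 *with $\epsilon$ chosen so that $\epsilon/\gamma\to0$ and $T\epsilon^2/(n\ell^5)\to\infty$. Then, uniformly in $H$,*
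$$\mathbb E\langle H,\widehat A-\Sigma\rangle^2\le(1+o(1))\,\frac2T\,\mathbb E\langle H,Z_\Sigma\rangle^2 .$$

**Proof.** Put

$$\sigma^2=\mathbb E\langle H,Z_\Sigma\rangle^2=\max_{0\ne D\in\mathcal L}\langle H,D\rangle^2/|D|_\Sigma^2 .$$

The last batch has $m'=(1-o(1))T$ days. Condition on the earlier days and on the sets $S_t$ of this batch. Outside an event of probability $e^{-2\ell}$, (3.3) with $V=\Sigma$ gives $\Sigma\le B\le(1+\epsilon/\gamma)\Sigma$, and (2.9) holds with $\theta=o(1)$. Thus $F(D)\ge(1-o(1))|D|_\Sigma^2$ for all $D$.

By (3.2) and (2.8), the error $\Delta$ of the final fit then satisfies

$$\mathbb E\langle H,\Delta\rangle^2\le\frac2{m'}\max_{0\ne D\in\mathcal L}\frac{\langle H,D\rangle^2}{F(D)}\le(2+o(1))\frac{\sigma^2}T .$$

By (3.6), the exceptional event and the event that the fit is discarded together contribute at most $cn\kappa^2e^{-2\ell}\sigma^2=o(\sigma^2/T)$. ∎

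## 4 Examples

Our first example is the factor model $\Sigma=\Phi\Phi^T+D$, where $D>0$ is diagonal. We write $\Phi_J$ for the rows of $\Phi$ indexed by $J$. The hypothesis below says that a random third of the stocks is likely to carry a fixed share of the information about every factor.

**Theorem 4.1** *Suppose that the stocks are available independently, each with probability at least $2/3$. Let $J$ contain each stock independently with probability $1/3$, and suppose that, for some $0<\beta\le1$,*
$$\Pr\{\Phi_J^TD_J^{-1}\Phi_J\ge\beta\,\Phi^TD^{-1}\Phi\}\ge\tfrac12 .$$
*Then $\Sigma=\Phi\Phi^T+D$ is $(\beta/24)$-regular.*

**Proof.** Regularity is invariant under diagonal scaling, so take $D=I$. For fixed $v$,

$$f(S):=v^TP_S(\Sigma)v=\min_a\big(\|a\|_2^2+\|(v-\Phi a)_S\|_2^2\big).$$

Assign each stock uniformly and independently to one of $J_1$, $J_2$ and $J$. Let $a_i$ attain $f_i=f(J_i\cup J)$. On the event in the statement,

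$$\|\Phi(a_1-a_2)\|_2^2\le\beta^{-1}\|\Phi_J(a_1-a_2)\|_2^2\le2\beta^{-1}(f_1+f_2).$$

Using $a_1$ as a trial vector for the full set of stocks gives

$$v^T\Sigma^{-1}v\le f_1+2f_2+2\|\Phi(a_1-a_2)\|_2^2\le6\beta^{-1}(f_1+f_2).$$

Since $f$ is increasing, $\mathbb Ef_i\le v^TQ(\Sigma)v$. Taking expectations gives $\frac12v^T\Sigma^{-1}v\le12\beta^{-1}v^TQ(\Sigma)v$. ∎

Suppose that $\beta$ is a fixed constant, $\lambda I\le\Sigma\le\mu I$, and (1.2) holds with $\epsilon=\beta/24$. Theorem 1.1 and Corollary 2.2 then show that the missing data cost only a constant factor in every norm. For instance,

$$\mathbb E\|\Sigma^{-1/2}(\widehat A-\Sigma)\Sigma^{-1/2}\|_2\le c\beta^{-1}\sqrt{n/T},$$

which bounds the relative error in the variance of all portfolios at once. The algorithm is not told that there is a factor structure.

Our second example shows that no choice of norm or of repair gives comparable accuracy from the pairwise matrix. Let $n=3$, let each stock be available independently with probability $\frac12$, and put

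$$C_\lambda=(1-\lambda)\tfrac12(3I-ee^T)+\lambda I,\qquad e=[1\ 1\ 1]^T .$$

For $0\le\lambda\le1$ this is a correlation matrix with smallest eigenvalue $\lambda$, and $e^TC_\lambda e=3\lambda$. For $\lambda>0$ it is $\frac18$-regular, since one day in eight is complete. By Theorem 1.1 and (2.4), $e^T\widehat Ae$ has expected relative error at most $c/\sqrt T$ once $T\ge c\log^5(T/\lambda)$.

Define the *pairwise summary* to consist of the sets $S_t$ and the three $2\times2$ matrices

$$\Gamma_{ij}=\sum_{t:\ i,j\in S_t}\begin{bmatrix}x_{ti}\\x_{tj}\end{bmatrix}\begin{bmatrix}x_{ti}&x_{tj}\end{bmatrix}.$$

The pairwise sample correlations, computed with the known zero means, are functions of this summary. So is any repair of them whose weights are determined by the summary.

**Theorem 4.2** *There is an absolute constant $c_4$ with the following property. If $\lambda>0$ and $c_4\le T\le1/(c_4\lambda^2)$, then no function of the pairwise summary estimates $e^T\Sigma e$ to within a factor less than $2$ with probability at least $2/3$ under both $\Sigma=C_\lambda$ and $\Sigma=C_{4\lambda}$.*

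**Proof.** We bound the total variation distance between the laws of the summary under $C_\lambda$ and $C_0$. Condition on the sets $S_t$. Outside an event of probability $ce^{-T/c}$, each pair $\{i,j\}$ equals $S_t$ on at least $\max\{8,T/16\}$ days.

Write $\Gamma_{ij}=Y_{ij}+E_{ij}$, where $Y_{ij}$ comes from those days and $E_{ij}$ from the complete days. The $Y_{ij}$ are independent Wishart matrices, independent of the $E_{ij}$. Their scale matrices have eigenvalues in $[\frac12,\frac32]$ and change by $O(\lambda)$ in passing from $C_\lambda$ to $C_0$. By Pinsker's inequality, this change costs at most $c\lambda\sqrt T$ in total variation.

Couple the complete days by $x(\lambda)=\sqrt{1-\lambda}\,x(0)+\sqrt\lambda\,g$, with $g$ an independent standard Gaussian vector. The cross terms have mean zero, so

$$\mathbb E\|E_{ij}(\lambda)-E_{ij}(0)\|_F\le c(\lambda T+\sqrt{\lambda T}).$$

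A $2\times2$ Wishart matrix $Y$ with $k\ge8$ degrees of freedom and scale $\Psi$ has a continuously differentiable density, whose logarithmic gradient is $\frac12((k-3)Y^{-1}-\Psi^{-1})$. The moment formulas for the inverse Wishart distribution [6, Ch. 3] show that, for our $\Psi$, this gradient has mean square at most $c/k$. A translation by $E$ therefore changes the law of $Y$ by at most $c\|E\|_F/\sqrt k$ in total variation.

Altogether, the distance is at most $c(e^{-T/c}+\sqrt\lambda+\lambda\sqrt T)$. The same bound holds for $4\lambda$. For large $c_4$, the laws under $C_\lambda$ and $C_{4\lambda}$ are thus within $\frac14$ of each other. An estimator as in the statement would force their distance to be at least $\frac13$. ∎

## 5 Concluding Remarks

In the setting of Theorem 1.1, the choice of norm in the nearest correlation matrix problem can be left to the application. Once $\widehat A$ is used as the input, the repaired matrix is locally minimax, up to an absolute constant, in whichever norm is chosen. The pairwise matrix can lose so much information that no repair achieves this.

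The results have limits. They require more days than stocks, so they do not cover the very short samples in the application of [10]. We assume Gaussian returns with known mean, and the correlation model assumes known variances. The constants and the power of $\ell$ have not been optimized, and we have not tested the algorithm numerically.

Some regularity is necessary for relative accuracy in all directions. If $v^T\Sigma^{-1}v=1$ and $v^TQ(\Sigma)v=\gamma$, then $\Sigma+vv^T$ and $\Sigma$ differ by a factor 2 on the portfolio $\Sigma^{-1}v$, while the Kullback–Leibler divergence between the laws of the data is at most $T\gamma/4$. Regularity of order $1/T$ is therefore needed, whereas we assume order $\sqrt{n/T}$ up to logarithms. We do not know what can be achieved in polynomial time between these thresholds, or whether optimality in every norm is possible without (1.1).
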